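# No hard phase in 1-bit compressed sensing with unimodal priors and log-concave sensors

Claude

*Autonomous unpublished manuscript*

## Abstract

Generalized approximate message passing (GAMP) reconstructs a signal from quantized linear measurements. In a *hard phase*, its error is larger than that of the best decoder with unlimited computing time. Schülke's thesis reports such a phase in 1-bit sensing of binary signals, and none for Gauss-Bernoulli signals.

This paper determines how much any decoder can gain over GAMP. We consider i.i.d. Gaussian matrices, i.i.d. signals with all moments finite, a known prior and channel, and the large-size limit at a fixed measurement rate.

There are three results. First, if the prior is unimodal, with an atom allowed at its mode, and the 1-bit sensor has log-concave likelihoods, then GAMP is asymptotically optimal at every measurement rate. The reason is that its state evolution is a contraction of ratio $3/\pi$ in the logarithm of the error. Second, for every finite-output sensor that is correlated with its input, we find the exact worst-case factor by which a decoder can save measurements over GAMP. For the noiseless sign sensor and arbitrary priors it is $\pi\ln 2\approx2.18$. Third, the first result stops at two output levels: a three-level quantizer has a hard phase for a unimodal prior, and a four-level quantizer has one for a Gauss-Bernoulli prior.

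**Keywords:** 1-bit compressed sensing, quantized sensing, sparse logistic regression, phase transitions, message-passing algorithms, state evolution.

## Introduction

In noiseless compressed sensing, sparsity creates a range of measurement rates in which recovery is possible but GAMP fails. Section 3.5.1 of [1] states that 1-bit sensing of continuous signals has no phase transition. It shows state evolution results for a Gauss-Bernoulli prior of density $0.25$, and explains them by the impossibility of exact recovery.

That explanation does not exclude a jump between two positive values of the error. We show that the conclusion holds for every Gauss-Bernoulli prior, and much more generally, for a different reason. The error of a unimodal prior decays at most like the power $3/2$ of the signal-to-noise ratio. The signal-to-noise ratio supplied by a log-concave 1-bit sensor grows at most like the power $2/\pi$ of the inverse error. The product of the two exponents is $3/\pi<1$.

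### Organization of the paper

Section 1 gives the setting and the known results that we use. Section 2 treats 1-bit sensing of unimodal signals. Section 3 computes the maximal width of the hard phase, and section 4 applies this to specific sensors. The appendices contain two inequalities on Gaussian tails and a technical point about overlaps.

### Main contributions

All results hold in the setting of section 1.1.

- **Absence of a hard phase (Theorem 1).** For unimodal priors and log-concave 1-bit sensors, no decoder improves asymptotically on GAMP. This covers Gauss-Bernoulli signals of any fixed density, observed through sign, probit or logistic channels with any threshold.
- **Maximal width of the hard phase (Theorems 2 and 3).** We give exact formulas for the worst case over all priors and over unimodal priors. For one threshold with Gaussian noise, GAMP with any factor above $\pi\ln2$ more measurements matches every decoder, whatever the prior. For quantizers with $K$ levels, the worst-case factor is of order $\log K$.
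- **Examples (Theorems 3 and 4).** Hard phases appear for suitable unimodal priors with three levels, and for sufficiently sparse Gauss-Bernoulli priors with a suitable two-bit quantizer.

### Notations

$Z$ is a standard Gaussian variable, with density $\varphi$ and distribution function $\Phi=1-\bar\Phi$. Logarithms are natural unless a base is shown, and $\mathsf h$ is the binary entropy. We set
$$\lambda(t)=\frac{\varphi(t)}{\bar\Phi(t)}=\mathbb E[Z\mid Z>t].$$
It satisfies $\lambda'=\lambda(\lambda-t)=1-\mathrm{Var}(Z\mid Z>t)\in(0,1)$, and it is convex [11]. We also use
$$\psi(t)=\lambda(t)\lambda(-t),\qquad \ell(t)=\lambda(t)-\lambda(-t)-t .$$
The number $\psi(t)$ is the variance of $\mathbb E[Z\mid \mathbf 1(Z>t)]$.

## 1 Quantized sensing

### 1.1 Setting

**The signal.** The components of $\mathbf x\in\mathbb R^N$ are independent copies of a non-constant variable $X$ with all moments finite. We normalize it by $\mathbb EX^2=1$.

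The prior is *unimodal* if, for some $x_0$, it consists of a possible atom at $x_0$ and a density that is nondecreasing below $x_0$ and nonincreasing above it. The Gauss-Bernoulli prior $(1-\rho)\delta_0+\rho\,\mathcal N(0,1/\rho)$ is unimodal. So are its analogues with Laplace, exponential or centered uniform non-zero entries.

**The matrix.** $\mathbf F\in\mathbb R^{M\times N}$ has i.i.d. $\mathcal N(0,1/N)$ entries, with $M=\lfloor\alpha N\rfloor$. We write $\mathbf z=\mathbf F\mathbf x$.

**The sensing channel.** The measurements are drawn independently as $y_\mu\sim p_{Y|Z}(\cdot\mid z_\mu)$. We call the channel a *sensor* if:

- it has finitely many outputs;
- each likelihood is continuous almost everywhere in $z$;
- $\mathbb E[z\mid y]$ is not identically zero for $z\sim\mathcal N(0,1)$.

Two classes of sensors are of special interest.

A *log-concave 1-bit sensor* has outputs $\pm1$. The function $p(z)=p_{Y|Z}(+1\mid z)$ is monotone and non-constant, and both $p$ and $1-p$ are log-concave. An example is $y=\mathrm{sign}(z+\xi-d)$, where $\xi$ is zero or has a log-concave density.

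A *$K$-level quantizer* reports which of $K$ intervals partitioning $\mathbb R$ contains $z+\xi$, where $\xi\sim\mathcal N(0,\Delta)$ and $\Delta\ge0$.

**Measure of recovery.** The decoder knows the prior and the channel. The smallest achievable error is
$$\mathrm{MMSE}_N(\alpha)=\frac1N\,\mathbb E\,\big\|\mathbf x-\mathbb E[\mathbf x\mid\mathbf y,\mathbf F]\big\|_2^2 .$$
It is nonincreasing in $\alpha$.

### 1.2 State evolution and free energy

The prior enters through
$$\mathrm{mmse}(s)=\mathbb E\big(X-\mathbb E[X\mid\sqrt s\,X+Z]\big)^2 .$$
This function decreases strictly and continuously from $\mathrm{Var}X$ to $0$, and is smooth for $s>0$ [10]. Let $S(E)$ be its inverse, extended by $S(E)=0$ for $E\ge \mathrm{Var}X$.

For the sensor, fix $E\in(0,1]$ and write $z=\omega+\sqrt E\,Z$, with $\omega\sim\mathcal N(0,1-E)$ independent of $Z$. Let $P=P_E(y\mid\omega)$ be the probability of $y$ given $\omega$. This is the function $f_0^Y$ of [1]. With primes on $P$ denoting derivatives in $\omega$, define
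$$g(E)=\mathbb E\sum_y\frac{P'^2}{P},\qquad J(E)=I(z;y\mid\omega),\qquad b=1-\mathrm{Var}(Z\mid y,\omega).$$

**Lemma 1.** *$J$ is continuous on $[0,1]$ with $J(0)=0$. The function $g$ is positive and continuous on $(0,1]$, and smooth on $(0,1)$, where*
$$J'=\frac g2,\qquad E\,g=\mathbb E\,b,\qquad -E^2g'=\mathbb E\,b^2 .\tag{1}$$
*In particular, $g$ is nonincreasing and $J$ is concave.*

*Proof.* Differentiating the Gaussian kernel gives $\sqrt E\,P'/P=\mathbb E[Z\mid y,\omega]$ and $b=-E(\log P)''$. The second identity is then the law of total variance.

For a function $u(\omega,E)$ we have $\frac{d}{dE}\mathbb Eu=\mathbb E[(\partial_E-\frac12\partial_\omega^2)u]$. Since $\partial_EP=P''/2$,
$$\big(\partial_E-\tfrac12\partial^2_\omega\big)(-P\log P)=\frac{P'^2}{2P},\qquad \big(\partial_E-\tfrac12\partial^2_\omega\big)\frac{P'^2}{P}=-P\,\big((\log P)''\big)^2 .$$
These give the other two identities.

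By Hölder's inequality, $|P^{(k)}|\le C_{k,\varepsilon}E^{-k/2}P^{1-\varepsilon}$ for every $\varepsilon>0$. This justifies all differentiations under the expectation. Continuity of $J$ at $0$ follows from dominated convergence. Finally $g(E)\ge g(1)=\mathrm{Var}\,\mathbb E[z\mid y]>0$. ∎

In terms of the error $E$ of the posterior mean, the Bayes optimal state evolution of [1, section 3.3] is
$$E_{t+1}=T_\alpha(E_t),\qquad T_\alpha(E)=\mathrm{mmse}\big(\alpha g(E)\big),\qquad E_0=\mathrm{Var}X .$$
The map $T_\alpha$ is nondecreasing and bounded by $E_0$. Hence $E_t$ decreases to a limit $E_{\rm GAMP}(\alpha)$. This limit is nonincreasing in $\alpha$, and it is a fixed point whenever it is positive. Moreover,
$$\alpha g(u)\le S(u)\ \Longrightarrow\ T_\alpha(u)\ge u\ \Longrightarrow\ E_{\rm GAMP}(\alpha)\ge u.\tag{2}$$

The free energy is
$$\Psi_\alpha(E)=\alpha J(E)+\frac12\int_E^1S(u)\,du,\qquad\text{so that}\qquad \Psi_\alpha'=\frac{\alpha g-S}{2}.\tag{3}$$

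We rely on two known results.

**Fact 1** ([4, 5]; see also [2, section 2.4]). *Fix $t$ and $\varepsilon>0$. After $t$ iterations, GAMP has squared error per component at most $E_t+\varepsilon$ with probability tending to one. Here its update functions are replaced, if necessary, by Lipschitz approximations.*

The theorem in [5] concerns Lipschitz updates. Discrete outputs are handled by the usual approximation, in which each indicator $\mathbf 1(y=k)$ is replaced by an $L^2$-close Lipschitz function of $z$ and the channel noise. The state evolution parameters are continuous under this change. So are the first $t$ iterates, because the operator norm of $\mathbf F$ is bounded.

**Fact 2** ([2, Theorems 1 and 2]). *For almost every $\alpha$, $\Psi_\alpha$ has a unique minimizer on $[0,1]$, and $\mathrm{MMSE}_N(\alpha)$ converges to it.*

The potential of [2] is, up to its sign and a constant, $\alpha J(E)+\sup_s[I(X;\sqrt sX+Z)-sE/2]$. This equals (3), because the derivative of that mutual information is $\mathrm{mmse}(s)/2$. Theorem 2 of [2] gives the limit of the *absolute value* of the overlap. Appendix B removes the absolute value for our sensors.

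We call a rate $\alpha$ *hard* if $\limsup_N\mathrm{MMSE}_N(\alpha)<E_{\rm GAMP}(\alpha)$. This is a statement about GAMP, and we make no claim about other efficient algorithms at such rates.

### 1.3 Existing work

GAMP was applied to quantized measurements in [14], and Bayes optimal 1-bit sensing was analysed with the replica method in [3]. Barbier et al. [2] proved the replica formula, so GAMP is known to be optimal whenever the fixed point is unique. For the Gauss-Bernoulli prior, the absence of a transition is a numerical observation in [1, 2]. We know of no earlier proof that covers all densities and rates.

Very sparse limits have been studied for linear measurements in [9], for the optimal error with discrete amplitudes in [6], and for GAMP in [7]. The constant $\pi\ln2$ also appears in [8], in the GAMP threshold of superposition codes with large sections over binary channels. Our extremal examples use the same kind of limit. What is new in section 3 is the bound for every prior, its unimodal counterpart, and the fact that both are sharp for every sensor.

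## 2 1-bit sensing of unimodal signals

In this section we bound the two halves of the state evolution separately, and then combine them.

**Theorem 1.** *Consider a unimodal prior and a log-concave 1-bit sensor. For every $\alpha>0$:*

*(a) $T_\alpha$ has exactly one fixed point $E^*(\alpha)$ in $(0,1]$, and*
$$0\le\log\frac{E_t}{E^*}\le\Big(\frac3\pi\Big)^t\log\frac1{E^*}.$$

*(b) $E^*$ is an infinitely differentiable function of $\alpha$.*

*(c) $\lim_N\mathrm{MMSE}_N(\alpha)=E^*(\alpha)=E_{\rm GAMP}(\alpha)$.*

### 2.1 The prior

**Lemma 2.** *For a unimodal prior, $s^{3/2}\,\mathrm{mmse}(s)$ is nondecreasing.*

*Proof.* A translation does not change $\mathrm{mmse}$, so we place the mode at $0$. Let $p_0$ be the mass of the atom and $f$ the density.

For an estimator $\eta:\mathbb R\to\mathbb R$, let $r_\eta(u)=\mathbb E(\eta(u+Z)-u)^2\ge0$. Then $s\,\mathrm{mmse}(s)=\inf_\eta\mathbb E\,r_\eta(\sqrt sX)$. The change of variable $u=\sqrt s\,x$ gives
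$$s^{3/2}\,\mathrm{mmse}(s)=\inf_\eta\Big\{\sqrt s\,p_0\,r_\eta(0)+\int r_\eta(u)\,f(u/\sqrt s)\,du\Big\}.$$
By unimodality, $f(u/\sqrt s)$ is nondecreasing in $s$ for every $u\neq0$. The right-hand side is therefore an infimum of nondecreasing functions. ∎

### 2.2 The sensor

The next inequality is the main step. Equality holds for the noiseless sign.

**Lemma 3.** *Let $y$ be the output of a log-concave 1-bit sensor with input $Z$, and let $b_y=1-\mathrm{Var}(Z\mid y)$. Then*
$$\mathbb E\,b_y^2\le\frac2\pi\,\mathbb E\,b_y .$$

*Proof.* A Gaussian convolution of a log-concave function is log-concave. The identity $b_y=-(\log P)''$ thus gives $b_\pm\ge0$. After exchanging the labels, and then reflecting $Z$ if needed, we may assume that $b_+\ge b_-$ and that $p$ is nondecreasing.

Set
$$\pi_+=\mathbb P(y=+1),\qquad r=\frac{\pi_+}{1-\pi_+},\qquad m=\mathbb E[Z\mid y=+1]>0 .$$
Define $t$ by $\lambda(t)=m$. We compare the sensor with the hard threshold at $t$.

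*Step 1: the mass.* Among all events of probability $\pi_+$, randomized or not, a right half-line has the largest conditional mean of $Z$. Since $\lambda$ is increasing, $\pi_+\le\bar\Phi(t)$. Equivalently,
$$r\le\bar\Phi(t)/\Phi(t).\tag{4}$$

*Step 2: the variance.* Let
$$D(z)=\frac{p(z)}{\pi_+}-\frac{\mathbf 1(z>t)}{\bar\Phi(t)} .$$
Then $\mathbb ED(Z)=\mathbb E[ZD(Z)]=0$. The function $D$ is nonnegative on $(-\infty,t]$ and nondecreasing on $(t,\infty)$.

If $D\le0$ on $(t,\infty)$, then $(Z-t)D(Z)$ is nonpositive and has mean zero, so $D=0$ almost everywhere. Otherwise there is $t'\ge t$ such that $D\le0$ on $(t,t')$ and $D\ge0$ on $(t',\infty)$. Then
$$\mathbb E[Z^2D(Z)]=\mathbb E[(Z-t)(Z-t')D(Z)]\ge0 .$$
In both cases $\mathrm{Var}(Z\mid y=+1)\ge\mathrm{Var}(Z\mid Z>t)$, that is,
$$b_+\le\lambda'(t)=m(m-t).\tag{5}$$

*Step 3: the case $t\le0$.* By (5) and the convexity of $\lambda$, we have $0\le b_-\le b_+\le\lambda'(0)=2/\pi$. The claim follows.

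*Step 4: the case $t>0$.* Since $\mathbb E[Z\mid y=-1]=-rm$,
$$\mathbb Eb_y=\mathrm{Var}\,\mathbb E[Z\mid y]=rm^2 .$$
The variable $b_y$ takes two values, so its variance is $r(b_+-rm^2)^2$. Hence
$$\frac{\mathbb Eb_y^2}{\mathbb Eb_y}=rm^2+\Big(\frac{b_+}m-rm\Big)^2\le rm^2+(m-t-rm)^2 .$$
The inequality uses (5) and $b_+\ge\mathbb Eb_y=rm^2$.

For fixed $t$, the last expression is convex in $r$. By (4), it suffices to bound it at two endpoints.

- At $r=0$ it equals $(\lambda(t)-t)^2$. This is at most $\lambda(0)^2=2/\pi$, since $\lambda(t)-t$ is positive and decreasing.
- At $r=\bar\Phi(t)/\Phi(t)$ we have $rm=\lambda(-t)$, and it equals $\psi(t)+\ell(t)^2$. This is at most $2/\pi$ by Lemma A in appendix A. ∎

For fixed $\omega$, the channel from $Z$ to $y$ is again a log-concave 1-bit sensor. We apply Lemma 3 to it and average over $\omega$. By (1), this gives $-Eg'/g\le2/\pi$, so
$$E^{2/\pi}g(E)\ \text{is nondecreasing on }(0,1].\tag{6}$$

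### 2.3 State evolution fixed points

*Proof of Theorem 1.* For $0<E'<E\le1$, Lemma 2 and (6) give
$$1\le\frac{T_\alpha(E)}{T_\alpha(E')}\le\Big(\frac{g(E')}{g(E)}\Big)^{3/2}\le\Big(\frac E{E'}\Big)^{3/\pi}.\tag{7}$$
Thus $T_\alpha$ is a contraction of ratio $3/\pi$ on $(0,1]$, for the complete metric $|\log E-\log E'|$. This proves (a).

The fixed point lies in $(0,1)$, and $T_\alpha'(E^*)\le3/\pi$. The implicit function theorem gives (b).

By (7), $T_\alpha(E)>E$ below $E^*$ and $T_\alpha(E)<E$ above it. This means that $\alpha g<S$ below $E^*$ and $\alpha g>S$ above it. By (3), $E^*$ is the unique minimizer of $\Psi_\alpha$. Fact 2 now gives (c) for almost every $\alpha$. It extends to every $\alpha$ because $\mathrm{MMSE}_N$ is monotone and $E^*$ is continuous. ∎

The proof uses the sensor only through (6).

> **Example: threshold calibration.** Section 6.3.3 of [1] considers 1-bit sensors with random thresholds, for instance uniform on $[-1,1]$. If a single signal is measured, unknown thresholds act as additional noise. Theorem 1 applies whenever their density is log-concave.
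>
> If the thresholds are known and take finitely many values, we include the threshold in the output. Then $g$ is an average of functions satisfying (6), and the conclusions of Theorem 1 hold again.

## 3 Width of the hard phase

We now take an arbitrary sensor and ask by which factor a decoder can reduce the number of measurements used by GAMP. For $\theta\in\{1,1/3\}$, define
$$\kappa_\theta=\sup_{0<E'<E\le1}\ \frac{2\theta\,[J(E)-J(E')]}{E\,g(E)\,[1-(E'/E)^\theta]}\ \in[1,\infty].\tag{8}$$

**Theorem 2.** *Fix a sensor. Let $\mathcal P_1$ be the class of all priors of section 1.1, and $\mathcal P_{1/3}$ the class of unimodal ones.*

*(a) For every prior in $\mathcal P_\theta$, every $\alpha>0$ and every $\beta>\kappa_\theta\,\alpha$,*
$$\liminf_N\mathrm{MMSE}_N(\alpha)\ge E_{\rm GAMP}(\beta).$$

*(b) If $1\le c<\kappa_\theta$, there are a bounded prior in $\mathcal P_\theta$ and a rate $\alpha$ such that*
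$$\limsup_N\mathrm{MMSE}_N(\alpha)<E_{\rm GAMP}(c\alpha).$$
*In particular, all rates in $[\alpha,c\alpha]$ are hard.*

### 3.1 Lower bound for all decoders

*Proof of (a).* Let $E=E_{\rm GAMP}(\beta)$. We may assume $E>0$, so that $S(E)=\beta g(E)$. For $0<u\le E$,
$$S(u)\ge\beta g(E)\,(E/u)^{1-\theta}.$$
For $\theta=1$ this is the monotonicity of $S$. For $\theta=1/3$ it is Lemma 2.

Choose $\alpha'\in(\alpha,\beta/\kappa_\theta)$ at which Fact 2 applies. For $0\le E'<E$, equations (3) and (8) give
$$\Psi_{\alpha'}(E')-\Psi_{\alpha'}(E)\ \ge\ (\beta-\kappa_\theta\alpha')\,\frac{E\,g(E)\,[1-(E'/E)^\theta]}{2\theta}\ >\ 0 .$$
The minimizer of $\Psi_{\alpha'}$ is therefore at least $E$. We conclude with $\mathrm{MMSE}_N(\alpha)\ge\mathrm{MMSE}_N(\alpha')$. ∎

### 3.2 Very sparse signals

The extremal priors are very sparse. The following limit is a Bayesian form of the classical thresholding result for nearly black signals [12]; see also [7, 9]. We include its short proof.

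**Lemma 4.** *Let $X=BG/\sqrt\rho$, where $B$ is Bernoulli with mean $\rho$ and $G$ is independent of $B$, symmetric, with $\mathbb EG^2=1$. Let $\Lambda=\log(1/\rho)$. If $s>0$ and $\mathbb P(sG^2=2)=0$, then*
$$\mathrm{mmse}(s\rho\Lambda)\ \longrightarrow\ \mathbb E\big[G^2\,\mathbf 1(sG^2<2)\big]\qquad\text{as }\rho\to0 .$$

*Proof.* The left-hand side is $1/\rho$ times the optimal error for estimating $BG$ from $Y=\sqrt{s\Lambda}\,BG+Z$.

For the upper bound, use the estimator $Y\,\mathbf 1(Y^2>2\Lambda)/\sqrt{s\Lambda}$. The event $B=0$ contributes at most
$$\frac{\mathbb E[Z^2\mathbf 1(Z^2>2\Lambda)]}{\rho s\Lambda}=O(\Lambda^{-1/2}).$$
The contribution of $B=1$ tends to the stated limit by dominated convergence.

For the lower bound, note that $|\mathbb E[BG\mid Y]|\le\frac{\rho}{1-\rho}e^{Y^2/2}$. For $B=1$ and fixed $(G,Z)$ with $sG^2<2$, this tends to $0$. Fatou's lemma concludes. ∎

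By monotonicity, the inverse functions converge too. Take $G=\pm1$ if $\theta=1$, and $G$ uniform on $[-\sqrt3,\sqrt3]$ if $\theta=1/3$. In both cases,
$$\frac{S(u)}{\rho\Lambda}\longrightarrow2\theta\,u^{\theta-1}\qquad(0<u<1).\tag{9}$$

*Proof of Theorem 2(b).* Choose $0<E'<E\le1$ for which the quotient in (8) exceeds $c$. By continuity, there are $u_0\in(E',E)$ and $a>0$ such that
$$\frac{1-(E'/E)^\theta}{J(u_0)-J(E')}<a<\frac{2\theta}{c\,E\,g(u_0)} .\tag{10}$$

With $G$ as in (9), take the prior
$$X=\sqrt{1-E}+\sqrt{E/\rho}\;BG .$$
It is bounded, belongs to $\mathcal P_\theta$ and has variance $E$. Its function $S$ vanishes on $[E,1]$. By (9) and scaling,
$$\frac{S(u)}{\rho\Lambda}\longrightarrow2\theta E^{-\theta}u^{\theta-1}\qquad(0<u<E).$$

Set $\alpha=a\rho\Lambda$. For small $\rho$, the two inequalities in (10) and dominated convergence give
$$\alpha\,[J(u_0)-J(E')]>\frac12\int_{E'}^1S(u)\,du,\qquad c\,\alpha\,g(u_0)<S(u_0).$$
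These inequalities are strict, so we may move $\alpha$ slightly to a rate at which Fact 2 applies.

The first inequality shows that $\Psi_\alpha(u)>\Psi_\alpha(E')$ for all $u\ge u_0$. Hence $\lim_N\mathrm{MMSE}_N(\alpha)<u_0$. The second one and (2) show that $E_{\rm GAMP}(c\alpha)\ge u_0$. ∎

### 3.3 A criterion for the absence of hard phases

Regard $J$ as a function of $E^\theta$. The quotient in (8) is then the slope of a chord, divided by the derivative at its right end. So $\kappa_\theta=1$ exactly when this function is convex. Theorem 2 gives the following criterion.

**Corollary.** *A sensor has no hard rate for any unimodal prior if $E^{2/3}g(E)$ is strictly increasing. It has an interval of hard rates for some unimodal prior if $E^{2/3}g(E)$ decreases somewhere. The latter happens whenever $g(1)=\mathrm{Var}\,\mathbb E[z\mid y]>2/3$.*

*Proof.* By Lemma 2, $E^{2/3}S(E)$ is nonincreasing. In the first case, $S/g$ therefore decreases strictly and continuously from $+\infty$ to $0$ on $(0,\mathrm{Var}X]$. Its inverse is $E_{\rm GAMP}$, which is thus continuous. We let $\beta\downarrow\alpha$ in Theorem 2(a), with $\kappa_{1/3}=1$.

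In the second case, $\kappa_{1/3}>1$ and Theorem 2(b) applies.

Finally, (1) and Jensen's inequality give $-Eg'/g\ge Eg$. If $g(1)>2/3$, this exceeds $2/3$ near $E=1$. ∎

The sign of a Gaussian variable explains a fraction $2/\pi\approx0.637$ of its variance, just below this limit.

## 4 Case studies

### 4.1 Quantizers with $K$ levels

**Theorem 3.**

*(a) Every 2-level quantizer has $\kappa_1\le\pi\ln2$. Equality holds for $y=\mathrm{sign}(z)$.*

*(b) Every $K$-level quantizer has $\kappa_{1/3}\le\kappa_1\le(2+\log_2K)\,\pi\ln2$.*

*(c) For $K\ge3$, the noiseless quantizer with $K$ equally likely outputs has $\kappa_{1/3}>1$ and $\kappa_{1/3}\ge\frac23\ln K$.*

*Proof.* The inequality $1-r^{1/3}\ge(1-r)/3$ gives $\kappa_{1/3}\le\kappa_1$. Since $J$ is concave,
$$\kappa_1=\sup_E\frac{2J(E)}{E\,g(E)} .$$

First take $\Delta=0$. Given $\omega$, the output $y$ tells which of $K$ intervals contains $Z$. Then $J(E)$ is the average over $\omega$ of the entropy $H(y)$, and $Eg(E)$ is the average of $\mathrm{Var}\,\mathbb E[Z\mid y]$. It suffices to compare these two quantities at fixed $\omega$.

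For a single threshold $t$, Lemma A gives $\mathsf h(\Phi(t))\le\frac{\pi\ln2}2\psi(t)$, which is the bound in (a). For the sign sensor, $J(1)=\ln2$ and $g(1)=2/\pi$, so equality holds.

For (b), consider the interval that contains $0$. Let $p_-,p_+\le1/2$ be the Gaussian masses on its two sides, and let $p$ be the larger one. Using $\mathsf h(p)\ge2p\ln2$,
$$H(y)\le\mathsf h(p_-)+\mathsf h(p_+)+(p_-+p_+)\ln K\le(2+\log_2K)\,\mathsf h(p).$$
Let $t$ be the threshold that cuts off the mass $p$. The output determines $\mathbf 1(Z>t)$, so $\mathrm{Var}\,\mathbb E[Z\mid y]\ge\psi(t)$. Lemma A gives (b).

Now take $\Delta>0$. Let $J_0$ correspond to the noiseless quantizer whose thresholds are divided by $\sqrt{1+\Delta}$. Then
$$J(E)=J_0(v)-J_0(v_0),\qquad v=\frac{E+\Delta}{1+\Delta},\qquad v_0=\frac\Delta{1+\Delta}.$$
If $J_0(v)\le\kappa\,vJ_0'(v)$, the concavity of $J_0$ gives
$$J(E)\le\frac{v-v_0}{v}J_0(v)\le\kappa\,(v-v_0)J_0'(v)=\kappa\,EJ'(E).$$
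So both upper bounds hold with noise.

For (c), take $E=1$ and $E'\to0$ in (8). Since $J(1)=\ln K$ and $g(1)\le1$, we get $\kappa_{1/3}\ge\frac23\ln K$. This exceeds $1$ for $K\ge5$.

For $K=3$ and $K=4$, the two outer intervals alone give $g(1)\ge2K\varphi(t)^2$, where $\bar\Phi(t)=1/K$. The values are $0.793$ and $0.808$. Both exceed $2/3$, so $\kappa_{1/3}>1$ by section 3.3. ∎

Part (a) applies in particular to the binary signals in the phase diagrams of [1]. For every density, their spinodal is within a factor $\pi\ln2$ of their static transition.

### 4.2 Gauss-Bernoulli signals and two bits

Exact recovery of a continuous signal is impossible with two bits, as it is with one. A phase transition can nevertheless occur.

**Theorem 4.** *Consider the noiseless quantizer with thresholds $-\eta,0,\eta$. For every small enough $\eta>0$, and then every small enough $\rho>0$, the Gauss-Bernoulli prior of density $\rho$ has a rate $\alpha_0$ at which $E_{\rm GAMP}$ is discontinuous. All rates in some interval ending at $\alpha_0$ are hard.*

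*Proof.* Let $A=S/g$. A point $E<1$ is a fixed point of $T_\alpha$ exactly when $A(E)=\alpha$. We first show that $A(E_1)<A(E_2)$ for $E_1=\eta^2$ and $E_2=4\eta^2$.

*Step 1: the sensor.* Fix $\delta>0$, and set $E=\eta^2/\delta^2$ and $u=\omega/\sqrt E$. Let $P_y(u)$ be the probabilities that $u+Z$ falls in the four intervals cut by $-\delta,0,\delta$. The variance of $u$ is $(1-E)/E$, so as $\eta\to0$,
$$\sqrt{2\pi E}\;g(E)\longrightarrow C(\delta)=\sum_y\int\frac{P_y'(u)^2}{P_y(u)}\,du .$$

Each outer interval contributes $c_0=\mathbb E\lambda(Z)$. Gaussian integration by parts gives $\mathbb E[Z\lambda(Z)]=\mathbb E[\lambda(Z)^2-Z\lambda(Z)]$. Hence $\mathbb E(\lambda(Z)-Z)^2=1$, and $c_0=\mathbb E[\lambda(Z)-Z]\le1$.

Each inner interval contributes $\delta$ times the Fisher information of $Z+U$, where $U$ is uniform on an interval of length $\delta$. This information is at most $1$, because convolution decreases it. It is at least $1/(1+\delta^2/12)$ by the Cramér-Rao inequality. Therefore
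$$\lim_{\eta\to0}\frac{g(E_1)}{g(E_2)}=2\,\frac{C(1)}{C(1/2)}\ge2\,\frac{c_0+12/13}{c_0+1/2}\ge\frac{100}{39}>2.56 .$$

*Step 2: the prior.* For Gaussian $G$, the limit in Lemma 4 is continuous and strictly decreasing. As $s\to\infty$, it is asymptotic to a constant times $s^{-3/2}$. Hence
$$\lim_{\eta\to0}\ \lim_{\rho\to0}\ \frac{S(E_1)}{S(E_2)}=4^{2/3}<2.52 .$$
It follows that $A(E_1)<A(E_2)$ for small $\eta$ and then small $\rho$.

*Step 3: the transition.* Let $\alpha_0$ be the maximum of $A$ on $[E_1,1]$. It is attained at some $E_+>E_1$.

For $\alpha\le\alpha_0$, (2) gives $E_{\rm GAMP}(\alpha)\ge E_+$. For $\alpha>\alpha_0$, there is no fixed point in $[E_1,1]$, so $E_{\rm GAMP}(\alpha)<E_1$. This is the discontinuity.

Finally, $\Psi'_{\alpha_0}=g\,(\alpha_0-A)/2$ is nonnegative on $[E_1,1]$ and positive near $E_1$. Thus
$$\Psi_\alpha(E_1)<\min_{[E_+,1]}\Psi_\alpha$$
at $\alpha=\alpha_0$, and also for all nearby $\alpha$. By Fact 2 and monotonicity in $\alpha$, we have $\limsup_N\mathrm{MMSE}_N(\alpha)<E_+$ on an interval ending at $\alpha_0$. These rates are hard. ∎

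### 4.3 Flipped signs

Suppose that $\mathrm{sign}(z+\xi-d)$, with $\xi\sim\mathcal N(0,\Delta)$, is flipped with probability $\epsilon\in(0,1/2)$. This sensor is not log-concave, and its behaviour depends on the threshold $d$.

**Zero threshold.** Let $g_\epsilon$ and $g_0$ correspond to the sensors with and without flips, and let $\gamma=1-2\epsilon$. From the definition of $g$, the ratio $g_\epsilon(E)/g_0(E)$ is the average of
$$w(u)=\frac{\gamma^2\,\Phi(u)\bar\Phi(u)}{\gamma^2\,\Phi(u)\bar\Phi(u)+(1-\gamma^2)/4}$$
under the density proportional to $\psi(u)\exp\big(-\frac{E+\Delta}{2(1-E)}u^2\big)$.

The function $w$ decreases with $u^2$, so its covariance with $u^2$ is nonpositive. The average is therefore nondecreasing in $E$. Hence $g_\epsilon$ satisfies (6), and the conclusions of Theorem 1 hold.

**Large threshold.** Take $\Delta=0$ and $E=1$. For both outputs,
$$P\ge\epsilon,\qquad |P'|=\gamma\varphi(d),\qquad |P''|=d\,|P'| .$$
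By (1), $-g'(1)/g(1)\sim d^2$ as $d\to\infty$. For large $d$, the Corollary gives a hard phase for some unimodal prior. Log-concavity therefore cannot be replaced by monotonicity in Theorem 1.

## Conclusion and perspectives

With Gaussian matrices, the errors predicted by the Bayes optimal state evolution of [1] for 1-bit sensing of Gauss-Bernoulli signals cannot be improved by any decoder. This holds at every fixed density, Gaussian noise level and measurement rate. For other priors and the same sensors, the possible saving in measurements is at most a factor $\pi\ln2$, and this constant is sharp. With $K$ levels, the worst-case saving is of order $\log K$, even for unimodal priors.

### Open problems

**Other 1-bit sensors.** Integrating (6) gives $\kappa_1\le\pi/(\pi-2)\approx2.75$ for every log-concave 1-bit sensor. We have proved the sharp bound $\pi\ln2$ only for thresholds with Gaussian noise or no noise.

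**Blind calibration.** When several signals share the same unknown thresholds, the order parameter becomes a matrix. Lemma 2 does not cover this case.

**Structured operators.** We do not know whether Theorem 1 holds for Fourier or Hadamard operators.

## Appendix A: Useful inequalities

**Lemma A.** *For all real $t$,*
$$\psi(t)+\ell(t)^2\le\frac2\pi\qquad\text{and}\qquad\mathsf h(\Phi(t))\le\frac{\pi\ln2}2\,\psi(t).$$

*Proof.* By symmetry, take $t\ge0$. Put
$$k(t)=\lambda(t)+\lambda(-t)=\frac{\varphi}{\Phi\bar\Phi},\qquad R=\psi+\ell^2 .$$
Then $\psi=\varphi k$, and the identity $\lambda'=\lambda(\lambda-t)$ gives
$$k'=k\ell,\qquad\psi'=\psi\,(\ell-t),\qquad\ell'=\ell^2+t\ell+2\psi-1 .\tag{11}$$

The convexity of $\lambda$ gives $k'\ge0$, so $\ell\ge0$. Also $\ell'=\lambda'(t)+\lambda'(-t)-1<1$. Hence $\ell\le t$, and $\psi$ is decreasing.

We use the following values, rounded to four decimals.

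| $t$ | $\lambda(t)$ | $\lambda(-t)$ | $\psi(t)$ |
|---|---|---|---|
| 1 | 1.5251 | 0.2876 | 0.4386 |
| 1.2 | 1.6876 | 0.2194 | 0.3703 |
| 1.5 | 1.9387 | 0.1388 | 0.2691 |

*Step 1: $R$ is strictly decreasing on $[0,1]$.* We have $\ell(0)=0$ and $\ell'(0)=4/\pi-1<0.3$. Suppose that $t\le1$ is the first point where $\ell'=0.3$. Then $\ell(u)\le0.3u$ on $[0,t]$, and (11) gives $\psi(t)\le\frac2\pi e^{-0.35t^2}$. Hence
$$\ell'(t)\le0.39\,t^2+\frac4\pi\,e^{-0.35t^2}-1 .$$
The right-hand side is convex in $t^2$, and it is below $0.29$ at both $t=0$ and $t=1$. This is a contradiction.

So $\ell'<0.3$ on $[0,1]$. For $0<t\le1$ it follows that
$$R'=\psi\,(\ell-t)+2\ell\ell'\le t\,\big(0.18-0.7\,\psi(1)\big)<0 .$$

*Step 2: $R<0.54$ on $[1,\infty)$.* The functions $\psi(t)$, $\lambda(t)-t$ and $\lambda(-t)$ are all decreasing. On an interval $[t_0,t_1]$ we therefore have
$$R\le\psi(t_0)+\big(\lambda(t_0)-t_0-\lambda(-t_1)\big)^2 .$$
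On $[1,1.2]$, $[1.2,1.5]$ and $[1.5,\infty)$, this bound is below $0.533$, $0.493$ and $0.463$ respectively.

Since $R(0)=2/\pi$, steps 1 and 2 prove the first inequality.

*Step 3: the entropy.* Let $c=\pi\ln2$ and $D=\frac c2\psi-\mathsf h(\Phi)$. Then $D(0)=D(\infty)=0$. The function
$$W=\frac{D'}{\varphi}=\frac c2\,k\,(\ell-t)+\log\frac{\Phi}{\bar\Phi}$$
vanishes at $0$. By (11),
$$W'=c\,k\,\big[R-(1-1/c)\big].$$

Now $0.54<1-1/c<2/\pi$. By steps 1 and 2, $W'$ is first positive and then negative. So $W$ is first positive and changes sign at most once. The function $D$ thus increases and then decreases, and it vanishes at both ends. Hence $D\ge0$. ∎

## Appendix B: The sign of the overlap

Suppose that $\Psi_\alpha$ has the unique minimizer $1-q$. Let $\mathbf x^1,\mathbf x^2,\dots$ be independent samples from the posterior, and let $Q_{jk}=\mathbf x^j\cdot\mathbf x^k/N$. Theorem 2 of [2], together with Bayes' rule, gives $|Q_{12}|\to q$ in probability.

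We have $\mathrm{MMSE}_N=1-\mathbb EQ_{12}$, and $Q_{12}$ is uniformly integrable. To obtain Fact 2, it remains to exclude the value $-q$ when $q>0$.

Let $\chi(y)=\mathbb E[z\mid y]$ and $\mathbf v=\mathbf F^\top\chi(\mathbf y)$. With high probability, $\|\mathbf v\|_2^2\le CN$ for a constant $C$. Each $(\mathbf x^j,\mathbf F,\mathbf y)$ has the law of $(\mathbf x,\mathbf F,\mathbf y)$, so $\mathbf v\cdot\mathbf x^j/N\to\alpha g(1)>0$. By the Cauchy-Schwarz inequality, there is $c_1>0$ such that, for every finite set $L$ of indices,
$$\frac1{|L|^2}\sum_{j,k\in L}Q_{jk}\ge c_1\tag{12}$$
with probability tending to one.

Take any subsequential limit in law of the array $Q$. It is exchangeable and positive semidefinite, has $Q_{jj}=1$, and satisfies (12) almost surely for all $L$. The Dovbysh-Sudakov theorem [13] states that such an array can be written as $Q_{jk}=h_j\cdot h_k$ for $j\ne k$. Here the $h_j$ are i.i.d. from a random probability measure on a separable Hilbert space.

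By continuity, $|h\cdot h'|=q$ for all $h,h'$ in the support of this measure, including $h=h'$. The support is therefore contained in $\{h,-h\}$ for some $h$.

If both points had positive mass, we could choose $L$ with $n$ indices of each sign. The left-hand side of (12) would then equal $(1-q)/(2n)$, which is below $c_1$ for large $n$. So the support is a single point, and $Q_{12}\to q$. ∎
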